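# Annealed coalescence and the convergence rate of particle Gibbs samplers for continuous time Feynman-Kac measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of the continuous time particle Gibbs-Glauber sampler renews the whole of its frozen line with a probability that is exponentially small in the time horizon. The exponent depends on the line. We ask whether the speed of the sampler is set by the worst line, by a typical line, or by the average of this probability, and we show that it is set by the average. For every number $N\ge2$ of particles, and uniformly in the horizon, the Dirichlet form is comparable to that of an ideal Gibbs sampler which regrows the path after an independent random time. This gives the spectral gap and all asymptotic variances up to constant factors, and the exact exponential order of the worst case mixing time. For time homogeneous models we identify the exponent, compute it for large $N$, and show that one-step coupling and minorization arguments generally miss it. We also find a sharp threshold beyond which even observables of the terminal state have exponentially large asymptotic variance.

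*Keywords*: Feynman-Kac formulae, particle Gibbs samplers, ancestral lines, Dirichlet forms, spectral gap, mixing times, maximal correlation.

*Mathematics Subject Classification*: 60K35, 60J22, 65C05, 47D08.

## 1 Introduction

Particle Gibbs samplers, introduced by Andrieu, Doucet and Holenstein [1], are Markov chains on path space that leave a Feynman-Kac measure invariant. A transition freezes the current path, runs a genetic type particle system around it, and selects one of the ancestral lines. Arnaudon and Del Moral [3] constructed the continuous time sampler from a duality formula for many-body Feynman-Kac measures. With $N$ particles and horizon $t$, they bounded its Dobrushin coefficient by $c(t\vee1)/N$.

In discrete time, uniform ergodicity was proved by coupling in [7] and by minorization in [2, 13]. Expansions in powers of $1/N$ are given in [8]. Under mixing conditions, the minorization bounds the error after $n$ steps by $(1-e^{-Ct/N})^n$. Much better bounds hold for the backward sampling variant [11], but this is a different kernel, which relies on one-step transition densities.

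Coupling and minorization arguments control one transition from the least favourable frozen line. When $t$ is large compared with $N$, the choice of line matters. Let $p_t(x)$ be the probability that the selected line never meets the frozen line $x$. The smallest value of $p_t$, its typical value and its mean can have three different exponential orders. **Which of them governs the sampler?** To our knowledge this question has not been raised, in discrete or in continuous time.

The answer is the mean, even when the chain starts from the worst path. Informally, late parts of the path are renewed far more often than early parts. They therefore have time to visit the rare configurations that make a deeper renewal likely.

### 1.1 Statement of the main results

Let $X_t$ be a càdlàg Markov process on a Polish space $S$, with initial law $\eta_0$ and semigroup $P_{s,t}$. Its law is assumed to depend measurably on the starting time and state. Let $V_t\ge0$ be a measurable potential bounded by a constant $v$. On the space $D_t(S)$ of càdlàg paths on $[0,t]$, with canonical filtration $(\mathcal F_s)$, set

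$$
\mathbb Q_t(F):=\mathbb Z_t^{-1}\,\mathbb E\big(F(X)Z_{0,t}(X)\big),\qquad Z_{s,t}(x):=\exp\Big(-\int_s^tV_u(x_u)\,du\Big),
$$

where $\mathbb Z_t$ is the normalizing constant.

Throughout, we assume that there are $h,\rho,v_0>0$ and probability measures $\mu_t$ such that

$$
\rho\,\mu_t\le P_{t-h,t}(a,\cdot)\le\rho^{-1}\mu_t\quad\text{and}\quad\mu_t(V_t)\ge v_0\qquad(t\ge h,\ a\in S).\tag{H}
$$

The first condition is $(H_0)$ of [3]. The second says that selection does take place, and it allows $V$ to vanish on part of $S$. To exclude a trivial case, we also assume that the law of $(X_s)_{s\le h}$ is not a point mass.

Fix $N\ge2$. The transition $\mathbb K_t(x,dy)$ of [3] is defined as follows. One particle is frozen on the path $x$. The other $N-1$ particles $\zeta^i$, called free, start independently from $\eta_0$ and move as copies of $X$. Particle $i$ jumps onto each other free particle at rate $V_s(\zeta^i_s)/N$, and onto the frozen particle at rate $2V_s(\zeta_s^i)/N$. At time $t$ one of the $N$ particles is chosen uniformly, and $y$ is its ancestral line. The kernel $\mathbb K_t$ is reversible with respect to $\mathbb Q_t$.

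Let $\tau$ be the time at which the chosen line, traced backwards, joins the frozen one. We put $\tau=t$ if the frozen particle is chosen, and $\tau=0^-$ if the two lines never join. Thus $\tau$ takes values in $\mathbb T_t:=\{0^-\}\cup[0,t]$, where $0^-$ precedes $0$ and $\mathcal F_{0^-}$ is trivial. Set

$$
p_t(x):=\mathbb P(\tau=0^-\mid x),\qquad\bar p_t:=\mathbb Q_t(p_t),\qquad\vartheta_t(ds):=\int\mathbb Q_t(dx)\,\mathbb P(\tau\in ds\mid x).
$$

We compare $\mathbb K_t$ with the ideal sampler

$$
\mathbb G_t(F):=\int\vartheta_t(ds)\,M_s,\qquad M_s:=\mathbb Q_t(F\mid\mathcal F_s).
$$

This sampler draws a time from the annealed law $\vartheta_t$, *independently of the current path*, and resamples the rest of the path exactly.

We write $a\asymp b$ when $cb\le a\le Cb$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(N,h,\rho,v,v_0)$. In particular they do not depend on $t$. Let $\mathcal E_t(F):=\mathbb Q_t(F\,(I-\mathbb K_t)F)$.

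**Theorem 1.1 (Comparison of Dirichlet forms).** *For any $N\ge2$, $t\ge0$ and $F\in\mathbb L_2(\mathbb Q_t)$,*

$$
\mathcal E_t(F)\asymp\mathbb Q_t\big(F\,(I-\mathbb G_t)F\big)=\int\vartheta_t(ds)\,\mathbb Q_t\big((F-M_s)^2\big).
$$

The proof is in section 4.1.

Let $\mathrm{gap}(\mathbb K_t)$ be the infimum of $\mathcal E_t(F)/\mathrm{Var}_{\mathbb Q_t}(F)$. Let $n_{\rm mix}(t)$ be the first $n$ such that $\Vert\mathbb K_t^n(x,\cdot)-\mathbb Q_t\Vert_{\rm tv}\le1/4$ for every $x\in D_t(S)$. Let $\mathrm{var}(F,\mathbb K_t)$ be the asymptotic variance of the ergodic averages of $F$. Finally, put $s_{-1}=0^-$ and $s_k=(kh)\wedge t$ for $0\le k\le\lceil t/h\rceil$.

**Theorem 1.2 (Convergence rates).** *For any $N\ge2$ and $t\ge h$,*

$$
\mathrm{gap}(\mathbb K_t)\asymp\bar p_t,\qquad\frac c{\bar p_t}\le n_{\rm mix}(t)\le\frac{C(1+t)}{\bar p_t}.\tag{1.1}
$$

*In addition, for any $F\in\mathbb L_2(\mathbb Q_t)$,*

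$$
\mathrm{var}(F,\mathbb K_t)\asymp\sum_{k\ge0}\frac{\mathbb Q_t\big((M_{s_k}-M_{s_{k-1}})^2\big)}{\vartheta_t([0^-,s_k])}.\tag{1.2}
$$

The proof is in sections 4.2 and 4.3.

Suppose now that $(X,V)$ is time homogeneous. Write $Q_u(f)(a)=\mathbb E_a(f(X_u)Z_{0,u}(X))$ and $\phi_u(m)=mQ_u/mQ_u(1)$. Under (H) it is classical [6, 9] that there are a number $\lambda$, a probability measure $\eta$, and a function $\psi$ bounded away from $0$ and $\infty$, such that

$$
\eta Q_u=e^{-\lambda u}\eta,\qquad Q_u\psi=e^{-\lambda u}\psi,\qquad\eta(\psi)=1,\qquad\sup_m\Vert\phi_u(m)-\eta\Vert_{\rm tv}\le C_0e^{-c_0u}.\tag{1.3}
$$

Here $\lambda=\eta(V)>0$, and $c_0,C_0>0$ depend only on the model. Define

$$
\Theta:=2\lambda\,\eta(\psi^2),\qquad\psi^*:=\liminf_{t\to\infty}\frac1t\operatorname{ess\,sup}\int_0^t\psi(X_u)\,du,\qquad\kappa_N^*:=\liminf_{t\to\infty}\frac{-1}t\log\operatorname{ess\,inf}p_t .
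$$

**Theorem 1.3 (Exponents).** *Consider a time homogeneous model.*

*(i) For every $N\ge2$ there is $\kappa_N>0$ such that $\bar p_t\asymp e^{-\kappa_Nt}$. Hence $\mathrm{gap}(\mathbb K_t)\asymp e^{-\kappa_Nt}$ for $t\ge h$, and $t^{-1}\log n_{\rm mix}(t)\to\kappa_N$.*

*(ii) For $t\ge2h$ the Dobrushin coefficient satisfies $1-\beta_{\rm dob}(\mathbb K_t)\le C\operatorname{ess\,inf}p_t$. If $\kappa_N^*>\kappa_N$, then for some $\delta>0$ and all large $t$,*

$$
\mathbb Q_t\big(p_t\ge e^{-\delta t}\,\bar p_t\big)\le2e^{-\delta t}.
$$

*(iii) For every $\epsilon>0$ there are $N_\epsilon$ and $C_\epsilon$, depending only on $\epsilon$ and the model, such that for all $N\ge N_\epsilon$, $t\ge h$ and $x\in D_t(S)$,*

$$
\Big|\log\mathrm{gap}(\mathbb K_t)+\frac{\Theta t}N\Big|+\Big|\log p_t(x)+\frac{2\lambda}N\int_0^t\psi(x_u)\,du\Big|\le C_\epsilon+\frac{\epsilon t}N.
$$

*In particular, $N\kappa_N\to2\lambda\,\eta(\psi^2)$ and $N\kappa^*_N\to2\lambda\,\psi^*$ as $N\to\infty$.*

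**Corollary 1.4.** *In a time homogeneous model, let $f$ be a bounded real function with $\eta(|f|)>0$. Assume that $Q_uf=e^{-(\lambda+\beta)u}f$ for some $\beta>0$ and all $u\ge0$. For $F(x)=f(x_t)$ and $t\ge h$,*

$$
\mathrm{var}(F,\mathbb K_t)\asymp\begin{cases}1&\text{if }\kappa_N<2\beta,\\ t&\text{if }\kappa_N=2\beta,\\ e^{(\kappa_N-2\beta)t}&\text{if }\kappa_N>2\beta,\end{cases}
$$

*with constants that also depend on the model and on $f$.*

These two results are proved in section 5.

### 1.2 Illustrations and comments

#### 1.2.1 Some examples

Let $\mathcal L$ be the generator of $X$. By (3.2) below, $-(\lambda+\kappa_N)$ is the growth exponent of the many-body semigroup on $S^N$ with generator

$$
f\mapsto\sum_{i=1}^N\big(\mathcal L_i-V(z^i)\big)f(z)+\frac1N\sum_{i\ge3}V(z^i)\sum_{j\ne i}(1+1_{j\le2})\,f(z^{i\to z^j}).
$$

Here $z^{i\to a}$ is $z$ with its $i$-th coordinate replaced by $a$. For finite $S$, the exponent is thus the principal eigenvalue of an explicit matrix. For $N=2$ we get $p_t\equiv\mathbb Z_t/2$ and $\kappa_2=\lambda$. For constant $V$ we get $\kappa_N=2\lambda/N$. In these two cases $p_t$ does not depend on the frozen line.

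Now let $X$ be an irreducible finite chain, or a smooth elliptic diffusion on a compact connected manifold, and let $V$ be continuous and not constant. Then $\psi$ is continuous and not constant, and $\eta$ has full support. The process can stay near a maximum of $\psi$ for any length of time, so $\psi^*=\max\psi>\eta(\psi^2)$. Hence $\kappa^*_N>\kappa_N$ for all large $N$.

For these models, any bound based on a one-step coupling or minorization is off by a factor exponential in $t$. Moreover, the mixing time from the *worst* path is exponentially smaller than $1/p_t(x)$ for a *typical* path $x$.

#### 1.2.2 Comparisons with earlier work

Proposition 3.1 is a continuous time counterpart of the doubly conditional particle system of Andrieu, Lee and Vihola [2]. Its proof uses the exchange of labels from [3]. In [2] the two-line weight is bounded below uniformly. Here we keep its dependence on both paths.

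Lemma 2.1 rests on Witsenhausen's theorem [16] and a Dobrushin type contraction. Related tensorization results are due to Peyre [14], and a similar two-scale reduction appears in Caputo and Parisi [5].

The constant $\Theta$ is not new. Tough [15] obtained it, for reflected diffusions with soft killing, as the rate of genetic drift of the unconditioned particle system on the time scale $N$. The doubled branching rate along a surviving line appears in Bieniek and Burdzy [4]. What theorem 1.3 adds is that $\Theta$ gives the exponent of the spectral gap, however large $t/N$ is.

The results have some limits. The constants in theorems 1.1 and 1.2 depend badly on $N$, and only theorem 1.3(iii) is uniform in $N$. We do not know whether the factor $1+t$ in (1.1) can be removed. Discrete time models are not treated.

## 2 Some preliminary results

### 2.1 Basic notation

In sums and differences of times, and as a limit of integration, $0^-$ counts as $0$. Let $Q_{s,t}(f)(a)=\mathbb E(f(X_t)Z_{s,t}(X)\mid X_s=a)$ and $\mathbb Z_{s,t}=\mathbb Z_t/\mathbb Z_s$. The number $\mathbb Z_{s,t}$ is an average of the function $Q_{s,t}(1)$. Since $e^{-vh}\rho\,\mu_{s+h}\le Q_{s,s+h}(a,\cdot)\le\rho^{-1}\mu_{s+h}$, we have

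$$
Q_{s,t}(1)(a)\asymp\mathbb Z_{s,t}.\tag{2.1}
$$

For $s\in[0,t]$, consider the path $y$ that follows $x$ on $[0,s]$ and then moves as $X$. Let $\widehat Q_{s,t}(x,dy)$ be its law weighted by $Z_{s,t}(y)$. Put $\widehat Q_{0^-,t}(x,\cdot)=\mathbb Z_t\mathbb Q_t$. The normalized kernel $\mathbb Q_{s,t}(x,dy)$ is an everywhere defined version of $\mathbb Q_t(\cdot\mid\mathcal F_s)$.

Let $s\le u$ be in $\mathbb T_t$. Let $G\ge0$ be $\mathcal F_u$-measurable, and let $G'\ge0$ be either a constant or a function of the path on $[u+h,t]$. Then

$$
\mathbb Q_{s,t}(GG')\asymp\mathbb Q_{s,u}(G)\;\mathbb Q_t(G').\tag{2.2}
$$

Indeed, by the bound on $Q_{u,u+h}$ and by (2.1), all values of $\mathbb Q_{u,t}(G')$ are comparable, and so comparable to their mean. By (2.1) again, the restriction of $\mathbb Q_{s,t}$ to $\mathcal F_u$ is comparable to $\mathbb Q_{s,u}$. The constants in (2.1) and (2.2) do not depend on $N$.

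### 2.2 Maximal correlations

The maximal correlation of two random variables is the supremum of the correlations between their square integrable functions. Witsenhausen's theorem [16] states that, for independent pairs $(A_i,B_i)$, the maximal correlation of $(A_i)_i$ and $(B_i)_i$ is the largest of the maximal correlations of the pairs. We need a version for pairs with nearest neighbour interactions.

**Lemma 2.1.** *Consider a reference probability measure under which the variables $A_0,B_0,\dots,A_n,B_n$ are independent. Put $\omega_k=(A_k,B_k)$. Let $\nu$ have a density proportional to $\prod_{k=1}^ng_k(\omega_{k-1},\omega_k)$, where $\Lambda^{-1}\le g_k\le\Lambda$. Then for all bounded $F$ and $G$,*

$$
\mathrm{Var}_\nu\big(F(A)\big)\le C_\Lambda\;\nu\big((F(A)-G(B))^2\big),
$$

*where $C_\Lambda$ depends only on $\Lambda$.*

The proof is in the appendix.

## 3 Particle models with two frozen lines

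### 3.1 A duality formula

Let $\mathbf x$ be a list of $r\in\{1,2\}$ frozen paths, and put $n=N-r$. For functions $f$ on $S^n$, define

$$
J^{\mathbf x}_u(f)(z):=\frac1N\sum_{i=1}^nV_u(z^i)\Big[\sum_{j\ne i}f(z^{i\to z^j})+2\sum_{x\in\mathbf x}f(z^{i\to x_u})\Big].
$$

We consider the semigroup given by the Dyson-Phillips series

$$
\mathcal W^{\mathbf x}_{s,t}:=\sum_{k\ge0}\int_{s<u_1<\dots<u_k<t}Q^{\otimes n}_{s,u_1}J^{\mathbf x}_{u_1}Q^{\otimes n}_{u_1,u_2}\cdots J^{\mathbf x}_{u_k}Q^{\otimes n}_{u_k,t}\,du.\tag{3.1}
$$

We have $J_u^{\mathbf x}(1)(z)=\frac{N+r-1}N\sum_iV_u(z^i)$. For $r=1$, the series is therefore the Markov semigroup of the free particles $\zeta$. For $r=2$, it is the semigroup of $N-2$ particles with jump rates $J^{x,y}$, weighted by the exponential of the time integral of $\frac1N\sum_iV_u(z^i)$. Consequently

$$
1\le\mathcal W^{x,y}_{s,t}(1)\le e^{v(t-s)}.
$$

For $N=2$ we read $\mathcal W^{x,y}_{s,t}=1$.

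**Proposition 3.1.** *For every $x\in D_t(S)$ and $0<s<t$,*

$$
\begin{aligned}
\mathbb P(\tau=0^-,dy\mid x)&=\frac{N-1}N\,\widehat Q_{0^-,t}(x,dy)\;\eta_0^{\otimes(N-2)}\mathcal W^{x,y}_{0,t}(1),\\
\mathbb P(\tau\in ds,dy\mid x)&=\frac{2(N-1)}{N^2}\,ds\;\widehat Q_{s,t}(x,dy)\;\mathbb E\big(V_s(\zeta^1_s)\,\mathcal W^{x,y}_{s,t}(1)(\zeta_s^{-1})\mid x\big),
\end{aligned}\tag{3.2}
$$

*where $z^{-i}$ is $z$ without its $i$-th coordinate. The remaining mass $1/N$ is carried by $\{\tau=t,\ y=x\}$.*

*Proof.* Start the free particles from $z\in S^{N-1}$ at time $s$. Fix a label $i$ and a bounded function $G$ of paths on $[s,t]$. We claim that

$$
\mathbb E\Big(\sum_jG(\text{line of }j)\Big)=\mathbb E\big(Z_{s,t}(X)\,G(X)\,\mathcal W^{x,X}_{s,t}(1)(z^{-i})\mid X_s=z^i\big),\tag{3.3}
$$

where $j$ runs over the particles at time $t$ that descend from $i$.

Expand the left side as in (3.1). A term is specified by a list of jumps together with a line of descent from $i$ up to time $t$. It is an expectation over independent motions between the jumps. It contains a killing factor for each particle, and a factor $V/N$ or $2V/N$ for each jump.

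The particle that currently carries the line does not jump. When another particle lands on it, the line continues with either of the two. They occupy the same position, so exchanging their labels in the rest of the list is a value preserving bijection between the terms with the two choices. We may therefore keep the line on label $i$ throughout, provided each jump onto $i$ receives the factor $2V/N$. The resulting series is the right side of (3.3).

Taking $s=0$ and summing over $i$ gives the first formula, since each terminal particle is chosen with probability $1/N$. For the second formula, note that $\tau=s$ exactly when the chosen particle descends from a particle that jumped onto the frozen one at time $s$. Apply the compensation formula to these jumps, which have rates $2V_s(\zeta^i_s)/N$. Then use (3.3) with $z=\zeta_s^{i\to x_s}$, and exchangeability. ∎

For $r\le s$ and any path $x^0$, the measure $\mathbb Q_{r,t}(x^0,dx)\widehat Q_{s,t}(x,dy)$ is symmetric in $(x,y)$. The law of $\zeta_s$ depends only on the common part of $x$ and $y$. Hence, for every $r<t$ and every $x^0$, the kernel

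$$
\mathbb K_t^{>r}(x,dy):=\mathbb P(\tau>r,dy\mid x)
$$

is self-adjoint on $\mathbb L_2(\mathbb Q_{r,t}(x^0,\cdot))$. Both $\mathbb K_t$ and $\mathbb K_t^{>r}$ have holding probability at least $1/N$, so their spectra lie in $[-1+2/N,1]$.

### 3.2 Renewal probabilities

The following Harnack inequality is proved in the appendix.

**Lemma 3.2.** *Let $Nh\le t-s\le2Nh$. For all paths $x,y$, all $z,z'\in S^{N-2}$ and all symmetric $f\ge0$,*

$$
\mathcal W^{x,y}_{s,t}(f)(z)\le C\,\mathcal W^{x,y}_{s,t}(f)(z').
$$

Fix a configuration $z_*$. Then $\mathcal W^{x,y}_{s,t}(1)(z)\asymp\mathcal W^{x,y}_{s,t}(1)(z_*)$ for all $s\le t$. This is clear if $t-s\le Nh$. Otherwise, apply the lemma on $[s,s+Nh]$ with $f=\mathcal W^{x,y}_{s+Nh,t}(1)$. Set

$$
w_{s,t}(x,y):=\mathbb Z_{s,t}\,\mathcal W^{x,y}_{s,t}(1)(z_*),\qquad w_{0^-,t}:=w_{0,t}.
$$

This weight is symmetric and depends only on the two paths on $[s,t]$. By the semigroup property,

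$$
e^{-v(t-s)}\le w_{s,t}\le e^{v(t-s)},\qquad w_{s,t}\asymp w_{s,u}\,w_{u,t}\quad(s\le u\le t).\tag{3.4}
$$

For $s\ge h$, restricting to the event that particle 1 does not jump during $[s-h,s]$ gives

$$
\mathbb E(V_s(\zeta^1_s)\mid x)\ge e^{-vh}\rho\,v_0.\tag{3.5}
$$

Put $\ell(ds)=\delta_{0^-}(ds)+1_{0<s<t}\,ds$ and $\ell_-(ds)=\delta_{0^-}(ds)+1_{h<s<t}\,ds$. By (2.1), (3.2) and (3.5), on $\{\tau<t\}$ we have

$$
c\,\ell_-(ds)\,w_{s,t}(x,y)\,\mathbb Q_{s,t}(x,dy)\le\mathbb P(\tau\in ds,dy\mid x)\le C\,\ell(ds)\,w_{s,t}(x,y)\,\mathbb Q_{s,t}(x,dy).\tag{3.6}
$$

Define

$$
q_{s,t}(x):=\int\mathbb Q_{s,t}(x,dy)\,w_{s,t}(x,y),\qquad\bar q_{s,t}:=\mathbb Q_t(q_{s,t}),
$$

with $q_{s,s}=1$. The function $q_{s,t}$ depends only on the path on $[s,t]$.

**Lemma 3.3.** *There is a constant $\alpha>0$ such that, for all $s\le u$ in $\mathbb T_t$ and all paths:*

*(a) $q_{s,t}\asymp q_{s,u}\,q_{u,t}$;*

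*(b) $\mathbb Q_{u,t}(q_{s,t})\asymp q_{s,u}\,\bar q_{u,t}$ and $\bar q_{s,t}\asymp\bar q_{s,u}\,\bar q_{u,t}$;*

*(c) $e^{-v(t-s)}\le q_{s,t}\le Ce^{-\alpha(t-s)}$;*

*(d) $\mathbb P(\tau\le s\mid x)\asymp q_{s,t}(x)$.*

*In particular $p_t\asymp q_{0,t}$, and $\vartheta_t([0^-,s])\asymp\bar q_{s,t}$.*

*Proof.* Put $u'=(u+h)\wedge t$. By (3.4), $w_{s,t}\asymp w_{s,u}w_{u',t}$. Then (2.2) gives

$$
q_{s,t}(x)\asymp q_{s,u}(x)\,\mathbb Q_t\big(w_{u',t}(x,\cdot)\big).
$$

The case $s=u$ shows that the last factor is comparable to $q_{u,t}(x)$. This proves (a). In particular $q_{s,t}\asymp q_{u,t}$ whenever $u-s\le2h$, a fact that we use freely below.

Next, $q_{s,t}\asymp q_{s,u}q_{u',t}$, and (2.2) gives $\mathbb Q_{u,t}(q_{u',t})\asymp\bar q_{u',t}\asymp\bar q_{u,t}$. This is the first part of (b). Integrating it and using (2.2) again gives the second part.

The lower bound in (c) follows from (3.4). Since probabilities are at most one, (3.6) gives $\int_h^tq_{u,t}\,du\le C$ for every horizon $t\ge h$. If $t-s\ge2h$, restricting the integral to $[s+h,s+2h]$ gives $q_{s,t}\le C$. If $t-s<2h$, the same bound follows from (3.4).

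By (a), we now have $q_{s,t}\le Cq_{u,t}$ for all $u\in[s,t]$. Integrating over $u\in[s+h,t]$ gives $q_{s,t}\le C/(t-s-h)$ for $t>s+h$. Hence, by (a) again, there is a fixed $L$ with $q_{s,t}\le q_{s+L,t}/2$ whenever $s+L\le t$. This proves (c).

The upper bound in (d) follows from (3.6), (a) and (c). For the lower bound, use the atom at $0^-$ if $s\le2h$, and the interval $(s-h,s)$ otherwise. ∎

### 3.3 A Poincaré inequality for pairs of lines

After they separate, the old and the new line still interact through $w_{s,t}$. The next result shows that their maximal correlation stays away from one, however long the interaction lasts.

**Proposition 3.4.** *Let $s\in\mathbb T_t$, let $x^0$ be any path, and let $\nu$ be the probability measure*

$$
\nu(dx,dy)\propto w_{s,t}(x,y)\,\mathbb Q_{s,t}(x^0,dx)\,\mathbb Q_{s,t}(x^0,dy).
$$

*Then $\mathrm{Var}_\nu(F(x))\le C\,\nu\big((F(x)-F(y))^2\big)$ for all bounded $F$.*

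*Proof.* If $t-s\le Nh$, then $\nu$ is comparable to a product measure and the inequality is immediate. Otherwise choose $s=t_0<\dots<t_n=t$ with steps in $[Nh,2Nh]$. We put $\nu$ in the form required by lemma 2.1. All spaces are standard Borel, so the densities, conditional laws and sampling maps below can be chosen jointly measurable [10].

First we encode the paths. Given $X_{t_{k-1}}=a_{k-1}$, the endpoint $a_k=X_{t_k}$ has a density $\pi_k(a_{k-1},a_k)\in[\rho,\rho^{-1}]$ with respect to $\mu_{t_k}$. The segment on $[t_{k-1},t_k]$ can be sampled as a function of $(a_{k-1},a_k,\upsilon_k)$, with $\upsilon_k$ uniform on $[0,1]$. Encode $x$ by the variables $(a_k,\upsilon_k)$, and $y$ by copies $(a_k',\upsilon_k')$. The reference law of $a_0$ and $a_0'$ is $\delta_{x^0_s}$, or $\eta_0$ if $s=0^-$.

Next we encode the other particles. Let $\mathcal W_k$ be the kernel $\mathcal W^{x,y}_{t_{k-1},t_k}$ followed by a uniform permutation of the coordinates. Let $\varpi_k$ be the normalization of $\mathcal W_k(z_*,\cdot)$. By lemma 3.2,

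$$
\mathcal W_k(z,dz')=\gamma_k(z,z')\,\varpi_k(dz')\quad\text{with}\quad\gamma_k\asymp1.
$$

Both $\gamma_k$ and $\varpi_k$ depend on $x$ and $y$ only through their $k$-th segments. Sample $z_k$ from $\varpi_k$ as a function of these segments and of a third uniform variable $\upsilon''_k$, and put $z_0=z_*$. Since $\mathcal W^{x,y}$ preserves symmetric functions,

$$
\mathcal W^{x,y}_{s,t}(1)(z_*)=\mathcal W_1\cdots\mathcal W_n(1)(z_*)=\int\prod_{k=1}^n\gamma_k(z_{k-1},z_k)\,d\upsilon''.
$$

Set $A_k=(a_k,\upsilon_k)$ and $B_k=(a'_k,\upsilon'_k,\upsilon''_k)$. Then $x$ is a function of $A$, and $y$ is a function of $B$. Their joint law is $\nu$ when $(A,B)$ has a density, with respect to the product of the reference laws, proportional to

$$
\prod_{k=1}^n\pi_k(a_{k-1},a_k)\,\pi_k(a'_{k-1},a'_k)\,Z_{t_{k-1},t_k}(x)\,Z_{t_{k-1},t_k}(y)\,\gamma_k(z_{k-1},z_k).
$$

The $k$-th factor is comparable to $1$ and involves only the indices $k-2$, $k-1$ and $k$. After grouping consecutive indices in pairs, lemma 2.1 applies. ∎

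## 4 Particle Gibbs samplers

In this section $t$ is fixed, and we write $q_s=q_{s,t}$ and $\bar q_s=\bar q_{s,t}$. By lemma 3.3,

$$
\bar q_s\le Ce^{-\alpha(u-s)}\,\bar q_u\qquad(s\le u).\tag{4.1}
$$

### 4.1 Dirichlet forms

By density, it suffices to prove theorem 1.1 for bounded $F$. Put

$$
R(s):=\mathbb Q_t\big((F-M_s)^2\big),\qquad\widetilde M_s:=\frac{\mathbb Q_{s,t}(q_sF)}{\mathbb Q_{s,t}(q_s)},
$$

$$
\mathcal D_s(x^0):=\iint\mathbb Q_{s,t}(x^0,dx)\,\mathbb Q_{s,t}(x^0,dy)\,w_{s,t}(x,y)\,(F(x)-F(y))^2.
$$

The tilted mean $\widetilde M_s$ favours the continuations that make a renewal at time $s$ likely. By (3.6),

$$
c\int\ell_-(ds)\,\mathbb Q_t(\mathcal D_s)\le\mathcal E_t(F)\le C\int\ell(ds)\,\mathbb Q_t(\mathcal D_s).\tag{4.2}
$$

For every bounded $\mathcal F_s$-measurable $H$, we also have

$$
c\,\mathbb Q_{s,t}\big(q_s(F-\widetilde M_s)^2\big)\le\mathcal D_s\le4\,\mathbb Q_{s,t}\big(q_s(F-H)^2\big).\tag{4.3}
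$$

The left inequality is proposition 3.4, and the right one follows from the symmetry of $w_{s,t}$.

The weight $q_s$ can vary by exponentially large factors, so it cannot be removed from (4.3) directly. The next lemma removes it one time step at a time.

**Lemma 4.1.** *For any $r\in\mathbb T_t$, at every path,*

$$
\bar q_r\,\mathbb Q_{r,t}\big((F-\widetilde M_r)^2\big)\le C\,\mathcal D_r+C\int_{(r+h)\wedge t}^te^{-\alpha(u-r)/2}\,\mathbb Q_{r,t}(\mathcal D_u)\,du.
$$

*Proof.* Let $s\le u\le s+2h$. We have $q_u\asymp q_s$ and $\mathbb Q_{u,t}(q_u)\asymp\bar q_s$. By Jensen's inequality,

$$
(\widetilde M_u-\widetilde M_s)^2\le\frac{\mathbb Q_{u,t}\big(q_u(F-\widetilde M_s)^2\big)}{\mathbb Q_{u,t}(q_u)}\le\frac C{\bar q_s}\,\mathbb Q_{u,t}\big(q_s(F-\widetilde M_s)^2\big).
$$

Applying $\mathbb Q_{s,t}$ and using (4.3), we get

$$
\mathbb Q_{s,t}\big((\widetilde M_u-\widetilde M_s)^2\big)\le C\,\mathcal D_s/\bar q_s.\tag{4.4}
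$$

Fix the path up to time $r$, and let $\Vert\cdot\Vert$ be the norm of $\mathbb L_2(\mathbb Q_{r,t})$. Put $u_0=r$. For each $k\ge1$ with $r+(k+1)h\le t$, choose $u_k\in(r+kh,r+(k+1)h)$ at which $\mathbb Q_{r,t}(\mathcal D_u)$ is at most its average over that interval. End the sequence with the time $t$, where $\widetilde M_t=F$.

Consecutive times differ by at most $2h$. The triangle inequality, (4.4) and (4.1) therefore give

$$
\bar q_r^{\,1/2}\,\Vert F-\widetilde M_r\Vert\le C\sum_{k\ge0}e^{-\alpha kh/2}\,\mathbb Q_{r,t}(\mathcal D_{u_k})^{1/2}.
$$

We conclude by the Cauchy-Schwarz inequality. ∎

**Proof of theorem 1.1.** The function $R$ is nonincreasing and $R(t)=0$. The atom at $0^-$ thus controls the contribution of $(0,h)$, and (3.6) gives

$$
\int\vartheta_t(ds)\,R(s)\asymp\int\ell(ds)\,\bar q_sR(s)\asymp\int\ell_-(ds)\,\bar q_sR(s).\tag{4.5}
$$

Since $\widetilde M_r$ is $\mathcal F_r$-measurable, $R(r)\le\mathbb Q_t((F-\widetilde M_r)^2)$. Integrate lemma 4.1 against $\mathbb Q_t$ and then against $\ell_-(dr)$. By Fubini's theorem and (4.2),

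$$
\int\ell_-(dr)\,\bar q_rR(r)\le C\int\ell_-(du)\,\mathbb Q_t(\mathcal D_u)\le C\,\mathcal E_t(F).
$$

For the converse, fix $s$, and put $u_0=s$ and $u_k=(s+kh)\wedge t$. Conditioning on $\mathcal F_{u_{k+1}}$ and using lemma 3.3(b) and (c), we find

$$
\mathbb Q_t\big(q_s(M_{u_{k+1}}-M_{u_k})^2\big)\le Ce^{-\alpha kh}\,\bar q_{u_k}R(u_k).
$$

Apply (4.3) with $H=M_s$, the triangle inequality in $\mathbb L_2(q_s\mathbb Q_t)$, and the Cauchy-Schwarz inequality. This yields

$$
\mathbb Q_t(\mathcal D_s)\le C\sum_{k\ge0}e^{-\alpha kh/2}\,\bar q_{u_k}R(u_k).
$$

The integral of the right side over $s\in(0,t)$ is at most $C\int_0^t\bar q_uR(u)\,du$. For $s=0^-$, the term $k=0$ is the contribution of the atom of $\ell$. The other terms are bounded using $\bar q_{kh}R(kh)\le C\int_{(k-1)h}^{kh}\bar q_uR(u)\,du$. Together with (4.2) and (4.5), this completes the proof. ∎

### 4.2 Spectral gaps and asymptotic variances

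The atom of $\vartheta_t$ at $0^-$ has mass $\bar p_t$, and $R(0^-)=\mathrm{Var}_{\mathbb Q_t}(F)$. Theorem 1.1 thus gives $\mathrm{gap}(\mathbb K_t)\ge c\bar p_t$. Conversely, a nonconstant $\mathcal F_h$-measurable function has $R(s)=0$ for $s\ge h$. Hence $\mathrm{gap}(\mathbb K_t)\le C\vartheta_t([0^-,h])\le C\bar p_t$.

The maps $\Delta_kF=M_{s_k}-M_{s_{k-1}}$ are mutually orthogonal projections, and their sum is the identity on centered functions. Moreover,

$$
\sum_{k:\,s_{k-1}\ge s}\Vert\Delta_kF\Vert^2\le R(s)\le\sum_{k:\,s_k\ge s}\Vert\Delta_kF\Vert^2.
$$

By lemma 3.3, $\vartheta_t([0^-,s_{k-1}])\asymp\vartheta_t([0^-,s_k])$. Theorem 1.1 can therefore be written as the comparison of self-adjoint operators

$$
I-\mathbb K_t\asymp\sum_k\vartheta_t([0^-,s_k])\,\Delta_k.
$$

Inversion reverses the operator order, so the inverses on centered functions are comparable as well. For centered $F$,

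$$
\mathrm{var}(F,\mathbb K_t)=\mathbb Q_t\big(F\,(I+\mathbb K_t)(I-\mathbb K_t)^{-1}F\big).
$$

Since the spectrum of $I+\mathbb K_t$ lies in $[2/N,2]$, this proves (1.2).

### 4.3 Mixing times

A spectral gap does not by itself control a chain started from a single path. We use a version of it that holds conditionally on any initial segment.

**Lemma 4.2.** *For every $s\in[0,t)$ and every path $x^0$, the norm of $\mathbb K_t^{>s}$ on $\mathbb L_2(\mathbb Q_{s,t}(x^0,\cdot))$ is at most $e^{-c\bar q_s}$.*

*Proof.* By self-adjointness, (3.6) and lemma 3.3(d),

$$
\mathbb Q_{s,t}\big(F\,(I-\mathbb K^{>s}_t)F\big)\ge c\,\mathbb Q_{s,t}(q_sF^2)+c\int_{(s+h)\wedge t}^t\mathbb Q_{s,t}(\mathcal D_u)\,du.
$$

Both $\mathcal D_s$ and $\bar q_s\widetilde M_s^2$ are at most $C\,\mathbb Q_{s,t}(q_sF^2)$, by (4.3) and Jensen's inequality. By lemma 4.1, the right side is therefore at least $c\,\bar q_s\,\mathbb Q_{s,t}(F^2)$. The spectrum thus lies in $[-1+2/N,\,1-c\bar q_s]$. Since $\bar q_s\le C$, the claim follows. ∎

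Start the chain from any path. Call an iteration a *record* if its value of $\tau$ does not exceed any earlier value. Let $T$ be the first iteration with $\tau=0^-$.

Condition on the past and on a record with value $s$, made from a path $x$. By (3.2) and the bounds $1\le\mathcal W^{x,y}_{s,t}(1)\le e^{vt}$, the new path has a density at most $e^{vt}$ with respect to $\mathbb Q_{s,t}(x,\cdot)$.

For $0\le s<t$, lemma 4.2 shows that the waiting time to the next record exceeds $n$ with probability at most $e^{vt-cn\bar q_s}$. Its mean is thus at most $C(1+t)/\bar q_s$. For $s=t$, the waiting time is one.

By lemma 3.3(d), uniformly in the current path $x'$,

$$
\mathbb P(\tau\le s-h\mid x')\ge c\,\mathbb P(\tau\le s\mid x'),
$$

where $s-h$ is read as $0^-$ when it is negative. Each interval $[kh,(k+1)h)$ therefore contains at most $C$ records on average. By (4.1),

$$
\mathbb E(T)\le C(1+t)\sum_{0\le kh\le t}\frac1{\bar q_{kh}}\le\frac{C(1+t)}{\bar p_t}.
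$$

Given $T$, the path produced at iteration $T$ has a density at most $e^{vt}$ with respect to $\mathbb Q_t$. The spectral bounds on $\mathbb K_t$ now give, for every $x$,

$$
\Vert\mathbb K_t^{2n}(x,\cdot)-\mathbb Q_t\Vert_{\rm tv}\le\mathbb P(T>n)+e^{vt-cn\bar p_t}.
$$

With Markov's inequality, this proves the upper bound on $n_{\rm mix}(t)$.

For $n=n_{\rm mix}(t)$, the self-adjoint operator $\mathbb K_t^n-\mathbb Q_t$ has norm at most $1/2$ on $\mathbb L_\infty$. The same bound holds on $\mathbb L_1$ by duality, and on $\mathbb L_2$ by interpolation. Hence $n\cdot\mathrm{gap}(\mathbb K_t)\ge1/2$. This completes the proof of theorem 1.2. ∎

## 5 Time homogeneous models

### 5.1 Annealed and quenched exponents

**Proof of theorem 1.3(i).** By (1.3) and (2.1), $\mathbb Z_{s,t}\asymp e^{-\lambda(t-s)}$. Thus $q_{s,t}$ is comparable to the time shift of $q_{0,t-s}$. Lemma 3.3(b), with $u=s$, then gives $\bar q_{s,t}\asymp\bar p_{t-s}$. It follows that $\bar p_{s+t}\asymp\bar p_s\,\bar p_t$.

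For a suitable $C$, the locally bounded function $\log\bar p_t+C$ is subadditive, and $\log\bar p_t-C$ is superadditive. Fekete's lemma gives a number $\kappa_N$ with $|\log\bar p_t+\kappa_Nt|\le C$. By lemma 3.3(c), $\alpha\le\kappa_N\le v$. The other assertions follow from theorem 1.2. ∎

**Proof of theorem 1.3(ii).** Choose $B\in\mathcal F_h$ with $0<\mathbb Q_t(B)<1$. The set $\{q_{2h,t}\le C\operatorname{ess\,inf}p_t\}$ has positive measure. By (2.2), it meets both $B$ and $B^c$ in sets of positive measure. For $x\in B$ and $x'\notin B$ in this set,

$$
\mathbb K_t(x,B)-\mathbb K_t(x',B)\ge1-\mathbb P(\tau\le h\mid x)-\mathbb P(\tau\le h\mid x')\ge1-C\operatorname{ess\,inf}p_t.
$$

This proves the first assertion.

Assume now that $\kappa^*_N>\kappa_N$. Given $\epsilon>0$, choose $L>h$ such that the event $E=\{q_{h,L}\le\epsilon\bar p_L\}$ has probability $a:=\mathbb Q_L(E)>0$. Let $E_j$ be its shift by $jL$, for $0\le j<n:=\lfloor t/L\rfloor$. Put $\widetilde{\mathbb Q}_t=(p_t/\bar p_t)\,\mathbb Q_t$. By (2.2) and lemma 3.3,

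$$
\mathbb Q_t(E_j\mid\mathcal F_{jL})\asymp a,\qquad\widetilde{\mathbb Q}_t(E_j\mid\mathcal F_{jL})\le Ca\,\frac{\epsilon\,\bar p_L\,\bar q_{(j+1)L,t}}{\bar q_{jL,t}}\le C\epsilon a.
$$

The constants do not depend on $\epsilon$ or $L$. For $\epsilon$ small enough, there is thus $b>0$ such that the first probability is at least $3b$ and the second is at most $b$.

Let $G$ be the event that at most $2bn$ of the $E_j$ occur. By the Azuma-Hoeffding inequality, both $\mathbb Q_t(G)$ and $\widetilde{\mathbb Q}_t(G^c)$ are at most $e^{-2b^2n}$. Therefore

$$
\mathbb Q_t\big(p_t\ge e^{-b^2n}\bar p_t\big)\le\mathbb Q_t(G)+e^{b^2n}\,\widetilde{\mathbb Q}_t(G^c)\le2e^{-b^2n}.
$$

We may take $\delta=b^2/(2L)$. ∎

**Proof of corollary 1.4.** We have

$$
M_s=e^{-(\lambda+\beta)(t-s)}\,\frac{f(x_s)}{Q_{t-s}(1)(x_s)}.
$$

This is $e^{-\beta(t-s)}f(x_s)$ multiplied by a positive factor comparable to $1$. Since $\eta(f)=0$, the function $f$ takes both signs on sets of positive $\eta$-measure. For $s\ge h$, the law of $x_s$ under $\mathbb Q_t$ is comparable to $\eta$. Hence $\mathrm{Var}(M_s)\asymp e^{-2\beta(t-s)}$ for $s\ge h$, and the upper bound holds for all $s$.

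Now use (1.2), the estimate $\vartheta_t([0^-,s])\asymp e^{-\kappa_N(t-s)}$, and the identity $\mathrm{Var}(M_{s_k})=\sum_{j\le k}\Vert\Delta_jF\Vert^2$. They give

$$
\mathrm{var}(F,\mathbb K_t)\asymp\sum_ke^{\kappa_N(t-s_k)}\,\mathrm{Var}(M_{s_k})\asymp\int_0^te^{(\kappa_N-2\beta)u}\,du.\qquad∎
$$

### 5.2 Perturbation analysis

In this section no constant depends on $N$. Put

$$
U_s(x):=\exp\Big(-\frac{2\lambda}N\int_s^t\psi(x_u)\,du\Big).
$$

For positive quantities attached to an interval $[s,t]$, we write $a\approx b$ with the following meaning. For every $\epsilon>0$ there are $N_\epsilon$ and $C_\epsilon$ such that $|\log(a/b)|\le C_\epsilon+\epsilon(t-s)/N$ for all $N\ge N_\epsilon$, uniformly in all other variables.

**Proposition 5.1.** *We have*

$$
e^{-\lambda(t-s)}\,\mathcal W^{x,y}_{s,t}(1)(z)\approx e^{\Theta(t-s)/N}\,U_s(x)\,U_s(y)\qquad\text{and}\qquad\mathbb Q_{s,t}(U_s)\approx e^{-\Theta(t-s)/N}.
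$$

*Proof.* We construct an approximate eigenfunction of $\mathcal W^{x,y}$. Let $N\ge4$. For $z\in S^{N-2}$, put $m=m(z)=\frac1N\sum_i\delta_{z^i}$ and $H=m(\psi)$, and set

$$
\Pi_r(z):=\prod_i\Big(1-\frac rN\,\psi(z^i)\Big),\qquad\Psi:=\int_0^{N/(2\Vert\psi\Vert)}\Pi_r\,dr.
$$

On the range of integration, $e^{-2rH}\le\Pi_r\le e^{-rH}$. Thus $\Psi$ is bounded away from $0$ and $\infty$. Write $\langle\cdot\rangle$ for averages under $\Pi_r\,dr/\Psi$. Each moment $\langle r^k\rangle$ is bounded. We have

$$
-\partial_r\Pi_r=\Pi_r\Big(H+\frac rN\,m(\psi^2)+O(r^2/N^2)\Big).
$$

Integration by parts, with exponentially small boundary terms, gives for $k=1,2$

$$
k\langle r^{k-1}\rangle=H\langle r^k\rangle+\frac{m(\psi^2)}N\,\langle r^{k+1}\rangle+O(N^{-2}).
$$

Consequently

$$
\langle r^2\rangle=\frac2{H^2}+O(N^{-1}),\qquad H\langle r\rangle=1-\frac{2m(\psi^2)}{NH^2}+O(N^{-2}).\tag{5.1}
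$$

The identities $(\mathcal L-V)1=-V$ and $(\mathcal L-V)\psi=-\lambda\psi$ hold in integrated form for the semigroup $Q_u$. The function $\Pi_r$ is a linear combination of tensor products of $1$ and $\psi$. By (3.1), and with no further regularity assumption,

$$
\mathcal W^{x,y}_{s,t}\Pi_r=\Pi_r+\int_s^t\mathcal W^{x,y}_{s,u}\,\mathcal A_u\Pi_r\,du,\qquad\mathcal A_u:=\sum_i(\mathcal L_i-V(z^i))+J_u^{x,y}.
$$

Put $b_u=\psi(x_u)+\psi(y_u)$, $\psi_i=\psi(z^i)$ and $V_i=V(z^i)$. Since $\Pi_r$ is affine in each $\psi_i$,

$$
\begin{aligned}
\frac{\mathcal A_u\Pi_r}{\Pi_r}&=m(V)-\frac rN\sum_i\frac{-\lambda\psi_i+V_iH+\frac2NV_i(b_u-\psi_i)}{1-r\psi_i/N}\\
&=m(V)+rH\big(\lambda-m(V)\big)-\frac{2r}N\big(b_u\,m(V)-m(V\psi)\big)\\
&\qquad+\frac{r^2}N\big(\lambda\,m(\psi^2)-H\,m(V\psi)\big)+O\Big(\frac{r^2+r^3}{N^2}\Big).
\end{aligned}
$$

Averaging with (5.1) yields

$$
\mathcal A_u\Psi=\Big(\lambda+\frac{g_u(m)}N+O(N^{-2})\Big)\Psi,\qquad g_u(m):=2m(V)\Big(\frac{m(\psi^2)}{m(\psi)^2}-\frac{b_u}{m(\psi)}\Big).\tag{5.2}
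$$

Note that $g_u(\eta)=\Theta-2\lambda b_u$.

Fix $L$. By (5.2), $e^{-\lambda u}\mathcal W^{x,y}_{s,s+u}\Psi=\Psi\,(1+O_L(1/N))$ for $u\le L$, and

$$
e^{-\lambda L}\,\mathcal W^{x,y}_{s,s+L}\Psi=\Psi+\frac1N\int_0^Le^{-\lambda u}\,\mathcal W^{x,y}_{s,s+u}\big(g_{s+u}(m)\Psi\big)\,du+O_L(N^{-2}).
$$

For bounded $f$ and $u\le L$, the following law of large numbers is proved in the appendix:

$$
\mathcal W^{x,y}_{s,s+u}\big(\,|m(\cdot)(f)-\phi_u(m(z))(f)|\,\big)(z)=O_L\big(\Vert f\Vert N^{-1/2}\big).\tag{5.3}
$$

It allows us to replace $g_{s+u}(m)$ by $g_{s+u}(\phi_u(m(z)))$ in the integral. By (1.3), the latter equals $g_{s+u}(\eta)+O(e^{-c_0u})$. Therefore

$$
e^{-\lambda L}\,\mathcal W^{x,y}_{s,s+L}\Psi=\Psi\,\exp\Big(\frac1N\Big[\int_s^{s+L}(\Theta-2\lambda b_u)\,du+O(1)+O_L(N^{-1/2})\Big]\Big),
$$

where $O(1)$ is uniform in $L$.

Choose $L$, and then $N_\epsilon$, so that the two errors add up to at most $\epsilon L$. By positivity, the resulting upper and lower bounds can be iterated over consecutive intervals of length $L$. The last incomplete interval, and the replacement of $\Psi$ by $1$, cost a bounded factor. This proves the first assertion.

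For the second, note that after time $s$ the measure $\mathbb Q_{s,t}$ is comparable to the law of the process with Markov semigroup $f\mapsto Q_u(\psi f)/Q_u(\psi)$. By (1.3), the mean of $\psi$ at time $u$ under this semigroup is $\eta(\psi^2)+O(e^{-c_0u})$, uniformly in the starting point. The mean of $\exp(-\frac{2\lambda}N\int_0^L\psi)$ is thus

$$
\exp\Big(-\frac1N\big[\Theta L+O(1)+O_L(1/N)\big]\Big).
$$

We iterate as before. ∎

**Proof of theorem 1.3(iii).** The first formula in (3.2) and proposition 5.1 give $p_t(x)\approx U_0(x)$. This is the required estimate on $p_t$, and it implies $N\kappa_N^*\to2\lambda\psi^*$.

In the same way, (3.2) gives $\vartheta_t([0^-,h])\approx e^{-\Theta t/N}$. Let $F$ be the indicator of a fixed nontrivial event in $\mathcal F_h$. Its variance is bounded below by (2.2), and $\mathcal E_t(F)\le\vartheta_t([0^-,h])$. This proves the upper bound on the gap.

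For the lower bound we repeat the argument of lemma 4.1 on the time scale $N$. For bounded $F$, put $M_s^\circ=\mathbb Q_{s,t}(U_sF)/\mathbb Q_{s,t}(U_s)$ and

$$
d_s:=e^{-2\epsilon(t-s)/N}\,\mathbb Q_t\big(U_s(F-M^\circ_s)^2\big).
$$

The weight in proposition 5.1 is a product, and

$$
\iint\mathbb Q_{s,t}(x^0,dx)\,\mathbb Q_{s,t}(x^0,dy)\,U_s(x)U_s(y)(F(x)-F(y))^2=2\,\mathbb Q_{s,t}(U_s)\;\mathbb Q_{s,t}\big(U_s(F-M_s^\circ)^2\big).
$$

Hence (3.2), (3.5) and proposition 5.1 give, for large $N$,

$$
\mathcal E_t(F)\ge c_\epsilon\Big(d_{0^-}+\frac1N\int_h^td_s\,ds\Big).
$$

For $s\le u\le s+2N$ we have $U_u\le CU_s$. Jensen's inequality and the lower bound on $\mathbb Q_{u,t}(U_u)$ then give

$$
\mathbb Q_t\big((M^\circ_u-M^\circ_s)^2\big)\le C_\epsilon\,e^{(\Theta+3\epsilon)(t-s)/N}\,d_s.
$$

Take $N\ge h$ and $u_0=0^-$. For each $k\ge1$ with $(k+1)N\le t$, choose $u_k\in(kN,(k+1)N)$ at which $d_u$ is at most its average over that interval. End the sequence with $t$. Then $\sum_kd_{u_k}\le C_\epsilon\mathcal E_t(F)$. By the triangle and Cauchy-Schwarz inequalities,

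$$
\mathrm{Var}_{\mathbb Q_t}(F)\le C_\epsilon\,\mathcal E_t(F)\sum_{k\ge0}e^{(\Theta+3\epsilon)(t/N-k)}\le C'_\epsilon\,e^{(\Theta+3\epsilon)t/N}\,\mathcal E_t(F).
$$

Since $\epsilon$ is arbitrary, this proves the estimate on the gap. Letting $t\to\infty$ and using part (i), we obtain $N\kappa_N\to\Theta$. ∎

## Appendix

### Proof of lemma 2.1

Under $\nu$, the sequence $\omega_k$ is a Markov chain. Its transitions satisfy $K_k(\omega,\cdot)\le\Lambda^4K_k(\omega',\cdot)$, so their Dobrushin coefficients are at most $1-\Lambda^{-4}$. Let $K$ be a product of $L$ consecutive transitions, the last one being $K'$. For any event $E$,

$$
K(\omega,E)-K(\omega',E)\le(1-\Lambda^{-4})^{L-1}\sup K'(\cdot,E)\le\epsilon\,K(\omega',E),
$$

with $\epsilon=\Lambda^4(1-\Lambda^{-4})^{L-1}$. Choose $L$ such that $\epsilon\le1/16$.

The chain $(\omega_{jL})_j$ then has transition densities in $[(1+\epsilon)^{-1},1+\epsilon]$ with respect to suitable probability measures. Any two conditional laws of $\omega_{jL}$, given its neighbours in this chain, are therefore within total variation distance $1-(1+\epsilon)^{-4}\le1/4$.

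Let $\mathcal S_0$ and $\mathcal S_1$ be generated by the variables $\omega_{jL}$ with $j$ even and with $j$ odd, respectively. Let $E_0$ and $E_1$ be the corresponding conditional expectations. Given one family, the variables of the other are independent, and each has at most two neighbours. Applied to a bounded function of one family, conditioning on the other thus multiplies the sum of the coordinatewise oscillations by at most $1/2$.

It follows that $\Vert(E_0E_1E_0)^kf\Vert_\infty\le C_f\,4^{-k}$ for every bounded centered $f$. By the spectral theorem and density, $\Vert E_0E_1E_0\Vert\le1/4$ on the centered functions in $\mathbb L_2(\nu)$. On that space we thus have $\Vert E_1E_0\Vert\le1/2$ and $\Vert E_0+E_1\Vert\le3/2$. Equivalently,

$$
\mathrm{Var}_\nu(f)\le2\,\nu\big(\mathrm{Var}(f\mid\mathcal S_0)\big)+2\,\nu\big(\mathrm{Var}(f\mid\mathcal S_1)\big).\tag{A.1}
$$

Given $\mathcal S_e$, the remaining variables $\omega_k$ split into independent blocks of fewer than $2L$ sites. Each block has a density in $[\delta,\delta^{-1}]$ with respect to the reference measure, where $\delta=\Lambda^{-4L}$. The joint law of its $A$-part and its $B$-part thus dominates $\delta^3$ times the product of their marginals. Their maximal correlation is therefore at most $1-\delta^3$.

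By Witsenhausen's theorem, the same bound holds for the whole sequences $A$ and $B$ given $\mathcal S_e$. Hence

$$
\nu\big((F(A)-G(B))^2\mid\mathcal S_e\big)\ge\delta^3\,\mathrm{Var}\big(F(A)\mid\mathcal S_e\big).
$$

With (A.1), this proves the lemma with $C_\Lambda=4\delta^{-3}$. ∎

### Proof of lemma 3.2

We may assume that $n:=N-2\ge1$. Put $t_j=s+jh$ for $0\le j\le n+1$.

For $1\le j\le n+1$ and $0\le k\le n$, consider the following pure birth scheme. Particles $1,\dots,n-k$ start independently from $\mu_{t_j}$ at time $t_j$. Given times $t_j<u_1<\dots<u_k<t$, particle $n-k+l$ is born at time $u_l$ at the position of a parent. The parent is either a particle with a smaller label or one of the two frozen paths. After birth, particles move independently as $X$.

Let $\mathcal Y_{j,k}(f)$ be the mean of $f$ at time $t$, summed over the choices of parents and integrated over the birth times. It does not depend on $z$. It therefore suffices to show that

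$$
\mathcal W^{x,y}_{s,t}(f)(z)\asymp\sum_{j,k}\mathcal Y_{j,k}(f).
$$

*Lower bound.* In (3.1), keep only the terms with $k$ jumps, all after $t_j$, in which the $l$-th jump takes particle $n-k+l$ onto an admissible parent. The product of the killing factors is at least $e^{-2nNhv}$.

Before its jump, particle $n-k+l$ has moved freely since time $s$, and no particle has landed on it. This part of its trajectory is independent of the terminal configuration and of the corresponding parts for the other jumping particles. It contributes a factor at least $P_{s,u_l}(V_{u_l})(z^{n-k+l})/N\ge\rho v_0/N$. The law of the first $n-k$ particles at time $t_j$ is at least $\rho^n\mu_{t_j}^{\otimes(n-k)}$. Hence $\mathcal W^{x,y}_{s,t}(f)(z)\ge c\,\mathcal Y_{j,k}(f)$.

*Upper bound.* In (3.1), bound the killing factors by $1$ and $V$ by $v$. This gives $\mathcal W^{x,y}_{s,t}(f)(z)\le C\,\mathbb E f(\zeta^*_t)$. Here $\zeta^*$ is the neutral system started from $z$, whose jumps occur at the points of Poisson processes of rates $v/N$ and $2v/N$, independent of the motions.

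Trace the $n$ terminal particles backwards. Call a *merger* a jump of one of their ancestors onto another ancestor or onto a frozen path. Each merger reduces the number of free ancestors by one. There are thus at most $n$ mergers, and one of the $n+1$ windows $(t_{j-1},t_j]$ contains none.

On the event that window $j$ contains no merger, condition on the Poisson processes and on $\zeta^*_{t_{j-1}}$. The free ancestral lines cross this window as independent copies of $X$. By (H), we may replace their positions at time $t_j$ by independent samples from $\mu_{t_j}$, at the cost of a factor $\rho^{-n}$. We then drop the restriction to the event.

The mergers in $(t_j,t)$ are the jumps of a finite Markov chain. In this chain each pair of lines merges at rate $2v/N$, and each line joins each frozen path at rate $2v/N$. There are finitely many sequences of $k$ mergers, and for each of them the merger times have a bounded density. Read forwards, such a sequence is one of the birth schemes in $\mathcal Y_{j,k}$, up to a permutation of the terminal labels. Since $f$ is symmetric, $\mathbb Ef(\zeta_t^*)\le C\sum_{j,k}\mathcal Y_{j,k}(f)$. ∎

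### Proof of (5.3)

Take $s=0$ and $\Vert f\Vert\le1$. Let $\xi$ be the Markov system of $N-2$ particles started from $z$, with jump rates $J^{x,y}$. The kernel $\mathcal W^{x,y}_{0,u}(z,\cdot)$ is at most $e^{vL}$ times the law of $\xi_u$. For $r\le u$, put

$$
m_r=m(\xi_r),\qquad f_r=Q_{u-r}f,\qquad Y_r=\exp\Big(-\int_0^rm_{r'}(V)\,dr'\Big).
$$

The drift of $f_r(\xi^i_r)$ is

$$
V(\xi^i_r)f_r(\xi^i_r)+\frac{V(\xi^i_r)}N\Big[Nm_r(f_r)+2f_r(x_r)+2f_r(y_r)-(N+2)f_r(\xi^i_r)\Big]=V(\xi^i_r)\,m_r(f_r)+O(1/N).
$$

The motions are independent and only one particle jumps at a time, so the product rule gives the drift of $f_r(\xi^i_r)f_r(\xi^j_r)$ for $i\neq j$. It follows that both

$$
Y_r\,m_r(f_r)\qquad\text{and}\qquad\frac{Y_r^2}{N^2}\sum_{i\ne j}f_r(\xi^i_r)f_r(\xi^j_r)
$$

have drift $O(1/N)$. The second expression differs from the square of the first by $O(1/N)$. Hence $Y_um_u(f)$ has mean $m_0Q_u(f)+O_L(1/N)$ and variance $O_L(1/N)$.

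Divide by the same quantity for $f=1$, which is at least $e^{-vL}/2$. Since $m_u(1)=1-2/N$, this gives (5.3). ∎
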